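# The critical signal-to-noise ratio of transformer-based forecasts under squared loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise a time series can carry before a neural forecaster stops improving on a linear one. The price is an ergodic martingale plus a weak Gaussian drift. The forecaster is any real-analytic network with a linear embedding and a linear head, trained with squared loss and weight decay on the overlapping windows of one path. As the path grows, the critical signal-to-noise ratio is exactly $1-2/D$, where $D\ge3$ is the order to which the nonlinear part of the network vanishes at zero weights. For a standard Transformer it is $1/3$, whatever the number of blocks and heads.

Below the threshold, every weight decay either collapses the network onto the linear forecast or makes it worse on average. Even an oracle choice of the weight decay gains only $O(1/n)$ from $n$ windows, with a constant independent of the size of the network when volatility is bounded. Above the threshold a suitable weight decay beats the linear forecast, by an amount that can grow with the model. Ridge regression has no such threshold.

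## 1 Introduction

Transformer forecasters such as PatchTST [9] do well on electricity and traffic data, yet linear models remain hard to beat [14], especially in finance. Andreoletti [1] explains this by the squared loss. On a martingale the best forecast is flat, so an expressive model can only collapse or add fluctuations. He quantifies the second effect for the nearest-neighbor predictor. He then asks for the level of noise at which expressive models lose their predictive power on a series that does contain a signal.

This is the practically relevant case, since prices are not exact martingales. For linear models it is well understood. Adding a regressor by least squares pays off when its noncentrality exceeds one [11]. Shrinkage removes this barrier, and ridge regression can profit from many weak predictors [5]. Shen and Xiu [10] prove that ridge regression beats the zero forecast in a weak-signal regime where the Lasso does not, and they examine neural networks by simulation. Since weight decay is the ridge penalty of a network, one might expect it to remove the barrier too.

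Less is known for networks. Weight decay causes a discontinuous collapse in deep linear networks [16] and in homogeneous networks [17], related to the discontinuity of bridge estimators [6]. A Transformer is not homogeneous, and these results describe the training objective rather than a threshold for prediction. Singular learning theory treats analytic models for independent data [12], including weak signals under Bayesian averaging [13]. Lower bounds for in-context forecasting with attention appear in [15].

We show that weight decay lowers the barrier from $1$ to $1-2/D$ and no further. The reason is that a trained network cannot shrink. Its nonlinear part is either absent, or keeps at least a fraction $(D-2)/(D-1)$ of its least-squares amplitude. For homogeneous networks this follows from Euler's identity. We prove that every analytic network behaves in the same way near the collapsed forecast, and we turn this into a bound on the prediction error that is uniform in the weight decay.

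### Notation and hypotheses

**Data.** We work on a stationary ergodic system whose filtration $(\mathcal G_t)$ is carried by the shift. On it we are given the following stationary processes:

- square-integrable martingale differences $\xi_t$, with $\sigma_t^2:=\mathbb E[\xi_t^2\mid\mathcal G_{t-1}]>0$;
- adapted covariates $V_t$, with values in a Euclidean space;
- predictable integrable processes $d^1_t,\dots,d^M_t$.

Volatility clustering is allowed, and no mixing rate is assumed. Let $\gamma_1,\dots,\gamma_M$ be independent standard normal variables, independent of the system. For sample size $n$, the price $X$ has returns
$$
r_t=X_t-X_{t-1}=\xi_t+n^{-1/2}d_t,\qquad d_t=\sum_{j=1}^M\gamma_jd^j_t .
$$
Random coefficients are the usual model of many weak predictors [5, 10]. The **signal-to-noise ratio** is
$$
s:=\sup_{\pi}\ \frac{\sum_j\big(\mathbb E[d_1^j\pi]\big)^2}{\mathbb E[\xi_1^2\pi^2]},\tag{1}
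$$
where $\pi\ne0$ ranges over the bounded $\mathcal G_0$-measurable positions. The $t$-statistic of a stationary trading strategy over the sample is asymptotically a standard normal variable plus a contribution of the drift. The number $s$ is the largest variance of this contribution.

Multiplying the noise by $k$ divides $s$ by $k^2$. Since $M$ is arbitrary, a small $s$ is compatible with a large total signal.

At time $t$, the input and the target are
$$
U_t=\varphi(r_{t-L+1},\dots,r_t,V_t)\in[-1,1]^q,\qquad Y_t=(X_{t+i}-X_t)_{1\le i\le H},
$$
where $\varphi$ is continuous, for instance a clipping. Let $U^0_t$ be the input computed from $\xi$ in place of $r$. We assume that the support of its law has an interior point, and write $\|g\|^2=\mathbb E|g(U_0^0)|^2$.

**Networks.** The parameter is $\theta=(a,w)\in\Theta=[-R,R]^p$ with $R\ge1$. Weight decay acts on $w$ and not on $a$. The network has the form
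$$
f_\theta(u)=W\,\psi(Eu,\vartheta)\in\mathbb R^H ,
$$
where $\psi$ is real-analytic. The head $W$ and the embedding $E$ are part of $w$, and $\vartheta$ collects the other parameters. The embedding may share its weights between patches. Softmax attention, GELU, residual connections and layer normalization with its usual positive stabilizing constant are all analytic.

Let $\mathcal B$ be the space of affine maps $\mathbb R^q\to\mathbb R^H$. The linear benchmark $\hat F^0$ is the least-squares fit in $\mathcal B$. The neural forecast is $\hat F=B+f_\theta$, where $(B,\theta)\in\mathcal B\times\Theta$ minimizes
$$
\frac1n\sum_{t=1}^n\big|Y_t-B(U_t)-f_\theta(U_t)\big|^2+\lambda|w|^2.\tag{2}
$$
Networks without the affine term $B$ are treated in Corollary 2.

The risk is measured on a fresh path with the same $\gamma$, relative to the flat forecast:
$$
\mathcal R(F)=\mathbb E\big[|Y_0-F(U_0)|^2-|Y_0|^2\,\big|\,\gamma\big].
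$$
The **gain** and the **amplitude** of the network are
$$
\Delta_n=n\big(\mathcal R(\hat F^0)-\mathcal R(\hat F)\big),\qquad A_n=n\|\hat F-\hat F^0\|^2 .
$$
We let $n\to\infty$ with the architecture fixed. The pairs $(\Delta_n,A_n)$ will be shown to be tight. A *limit point* $(\Delta,A)$ is the limit in distribution of a subsequence. The forecast *collapses* if $A=0$ almost surely. Expectations include the average over $\gamma$.

**Effective depth.** Let $\Pi$ be the orthogonal projection onto $\mathcal B^\perp$ for $\|\cdot\|$. The nonlinear part of the network is $g_\theta=\Pi f_\theta$, assumed not identically zero. Expand it in powers of $w$, and let $D$ be the lowest degree of a term that is nonzero for some $a$. We set
$$
s_c:=1-\frac2D .
$$

### Main results and plan of the paper

In Section 2 we show that $D\ge3$ for every network, with equality for Transformers. We then prove the rescaling property on which everything rests.

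Section 3 contains the main result, Theorem 1. If $s<s_c$, no weight decay gives a positive mean gain, and the best gain over all weight decays has an exponential tail. If $s>s_c$ and the drift is spread evenly over enough directions, some weight decay gives a positive mean gain. For networks ending in ReLU layers, a version of the negative statements holds at every width and sample size.

In Section 4, for Gaussian noise, we replace global minimizers by stationary points found by an arbitrary training procedure. The reduction to a Gaussian problem is proved in the Appendix.

## 2 Networks near the collapsed forecast

### How deep is a Transformer?

Call a Transformer *standard* if:

- it has width at least two, analytic activations, and residual connections around each sublayer;
- it has learned positional embeddings and at least one layer normalization on the residual path;
- weight decay acts on its matrices, and not on biases, gains or positional embeddings.

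**Proposition 1.** *Every network has $D\ge3$. A standard Transformer has $D=3$, so that $s_c=1/3$.*

*Proof.* Each term of the expansion of $f_\theta$ contains one factor $W$, and one factor $E$ for each factor $u$. The term of degree $k$ in $w$ is therefore a polynomial in $u$ of degree at most $k-1$. For $k\le2$ it is affine, and $\Pi$ removes it.

In a standard Transformer, set the matrices inside the blocks and all biases to zero, and set the gains to one. Each token then passes through a composition $\Lambda$ of layer normalizations. This map is analytic, bounded and nonconstant, so it is not affine on any open set. Hence $\partial_z^2\Lambda_i(x)\neq0$ for some coordinate $i$, some direction $z$ and some admissible positional embedding $x$.

Let $E$ map the first patch to $u_1z$, and let $W$ read coordinate $i$ of the first token. The cubic term is a nonzero multiple of $u_1^2$, which is not affine. $\square$

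### Rescaling a small forecast

Let $\mathcal S$ be the Sobolev space of order $q+1$ of maps $(-1,1)^q\to\mathbb R^H$. It is a Hilbert space and embeds in $C^1([-1,1]^q)$. We write $\|\cdot\|_*$ for its norm and for the dual norm. By Cauchy's estimates, $\theta\mapsto g_\theta$ is analytic with values in $\mathcal S$. If $p_{a,w}$ denotes its term of degree $D$, then on $\Theta$
$$
\|g_\theta\|_*\le C|w|^D,\qquad \|g_\theta-p_{a,w}\|_*\le C|w|^{D+1}.\tag{3}
$$

A small $g_\theta$ need not come from a small $w$, because large weights may cancel. The expansion (3) says nothing about such points. The next proposition covers all of them. Its proof uses curve selection, as in the classical Bochnak–Łojasiewicz inequality (see [7]).

**Proposition 2.**

*(a) There is $K$ such that $\|g_\theta\|_*\le K\|g_\theta\|$ on $\Theta$.*

*Let $c>1$ and $\eta>0$. There is $\delta_0>0$ such that the following hold whenever $0<\|g_\theta\|\le\delta_0$.*

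*(b) Some $\tilde\theta=(\tilde a,\tilde w)\in\Theta$ satisfies*
$$
\|g_{\tilde\theta}-c\,g_\theta\|_*\le\eta\|g_\theta\|,\qquad|\tilde w|^2\le(c^{2/D}+\eta)|w|^2.
$$

*(c) Some direction $\dot\theta\in[-1,1]^p$, with $\dot\theta_i=0$ whenever $|\theta_i|=R$, satisfies*
$$
\|\partial_{\dot\theta}g_\theta-g_\theta\|_*\le\eta\|g_\theta\|,\qquad\partial_{\dot\theta}|w|^2\le(2/D+\eta)|w|^2.
$$

*Proof.* We use two facts about subanalytic sets [2, 4].

- A set defined from analytic inequalities on compact boxes, using Boolean operations and quantifiers over compact boxes, is subanalytic.
- If $x_0$ lies in the closure of a subanalytic set, there is an analytic arc $x(\tau)$, $|\tau|<1$, with $x(0)=x_0$, which lies in the set for $0<\tau<1$.

All the squared norms in the statement are analytic functions of the parameters.

Consider an analytic arc such that $\theta(\tau)\in\Theta$ and $g_{\theta(\tau)}\ne0$ for $0<\tau<1$. We have convergent expansions
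$$
g_{\theta(\tau)}=\tau^kg_0+O(\tau^{k+1})\ \text{ in }\mathcal S,\qquad w(\tau)=\tau^jw_0+O(\tau^{j+1}),
$$
with $g_0\neq0$ and $w_0\ne0$. By (3), $k\ge Dj$. The function $g_0$ is analytic in $u$ and the support of $U_0^0$ has an interior point, so $\|g_0\|>0$.

Suppose (a) fails. Then the set
$$
\{(\theta,x)\in\Theta\times[0,1]:\ g_\theta\ne0,\ \|g_\theta\|^2\le x\|g_\theta\|_*^2\}
$$
has a point with $x=0$ in its closure. Along an arc leading to that point, $\|g_\theta\|/\|g_\theta\|_*$ tends to $0$. But it also tends to $\|g_0\|/\|g_0\|_*>0$, a contradiction.

Suppose (b) or (c) fails for every $\delta_0$. The set of $\theta$ with $g_\theta\ne0$ at which it fails is subanalytic. By compactness, its closure contains a zero of $g$. We obtain an arc in this set with $k\ge1$. For small $\tau>0$, take
$$
\tilde\theta=\theta(c^{1/k}\tau),\qquad \dot\theta=\frac\tau k\,\frac{d\theta}{d\tau}(\tau).
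$$
Both $g_{\tilde\theta}-cg_\theta$ and $\partial_{\dot\theta}g_\theta-g_\theta$ are $O(\tau^{k+1})$, hence $o(\|g_\theta\|)$. Moreover
$$
\frac{|\tilde w|^2}{|w|^2}\to c^{2j/k}\le c^{2/D},\qquad \frac{\partial_{\dot\theta}|w|^2}{|w|^2}\to\frac{2j}k\le\frac2D .
$$
If $|\theta_i(\tau)|=R$, then $\tau$ is a local extremum of $\theta_i$, so $\dot\theta_i=0$. Thus (b) and (c) both hold at $\theta(\tau)$ for small $\tau$, a contradiction. $\square$

## 3 Prediction error for weak signals

### The limiting problem

A trajectory forecast $g=(g^{(1)},\dots,g^{(H)})$ amounts to holding the predictable position
$$
\pi_t(g)=\sum_{1\le k\le i\le H}g^{(i)}(U^0_{t-k}).
$$
Define its signal and its noise variance by
$$
\mu(g)=\sum_j\gamma_j\,\mathbb E[d_1^j\pi_1(g)],\qquad\Gamma(g)=\mathbb E[\xi_1^2\pi_1(g)^2].
$$
By (1), $\operatorname{Var}\mu(g)\le s\Gamma(g)$. Let $Z$ be a centered Gaussian linear functional on $\mathcal S$ with variance $\Gamma$, independent of $\gamma$. Put
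$$
y=Z+\mu,\qquad h_\theta=\sqrt n\,g_\theta .
$$

Call $(B,\theta)$ *admissible* for $\lambda$ if $B$ minimizes (2) given $\theta$, and the value of (2) does not exceed the training loss of $\hat F^0$. Minimizers are admissible, since $w=0$ gives $f_\theta=0$.

**Lemma 1.** *For each $n$, the functional $Z$ can be coupled with the data so that the following holds. After minimization over $B$, the criterion (2) equals the training loss of $\hat F^0$ minus*
$$
\frac1n\Big(2y_n(h_\theta)-Q_n(h_\theta,h_\theta)-n\lambda|w|^2\Big).\tag{4}
$$
*Here $y_n$ is linear and $Q_n$ is symmetric bilinear. On $\Pi\mathcal S$, both $y_n-y$ and $Q_n-\langle\cdot,\cdot\rangle$ tend to $0$ in norm, in probability. Uniformly over $\lambda\ge0$ and admissible pairs,*
$$
\|h_\theta\|_*\le C\|y\|_*+o_P(1),\qquad\Delta_n=2\mu(h_\theta)-\|h_\theta\|^2+o_P(1),\qquad A_n=\|h_\theta\|^2+o_P(1).\tag{5}
$$
*Every minimizer of (2) maximizes $2y(h_\theta)-\|h_\theta\|^2-n\lambda|w|^2$ up to an error $o_P(1)$, uniform in $\lambda$.*

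The proof is in the Appendix. By (5), the pairs $(\Delta_n,A_n)$ are tight and their limit points are integrable.

The extremal drifts are those with no preferred direction. List the monomial maps $g$ by increasing degree, and apply the Gram–Schmidt procedure to the positions $\pi_1(g)$ in $L^2(\sigma_1^2\mathbb P)$. This gives bounded orthonormal positions $e_{1,1},e_{2,1},\dots$, with time shifts $e_{j,t}$. The **dense drift** of level $s$ is
$$
d_t^j=\sqrt s\,\sigma_t^2\,e_{j,t},\qquad 1\le j\le M.
$$
By Bessel's inequality its ratio (1) equals $s$. When volatility is constant, it accounts on average for a fraction of about $Ms/n$ of the variance of the returns.

Finally, let $v=\sup\Gamma(g_\theta)/\|g_\theta\|^2$, over all $\theta$ with $g_\theta\ne0$. This is the largest cost of estimating one coefficient, on the scale of $\Delta_n$. It is finite by Proposition 2(a). If $\sigma_t\le\bar\sigma$, the Cauchy–Schwarz inequality gives $v\le H^3\bar\sigma^2$ for every network.

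### The threshold

**Theorem 1.** *Put $\alpha=(1-s/s_c)/(1+s)$.*

*(i) Let $s<s_c$. For every deterministic sequence $\lambda_n\ge0$ and every choice of minimizers, each limit point satisfies*
$$
\mathbb E\,\Delta\le-\alpha\,\mathbb E\,A .
$$
*Thus the forecast either collapses or is strictly worse on average than the linear benchmark.*

*(ii) Let $s<s_c$. There is $C$, depending only on $s$ and $D$, such that for all $x\ge1$*
$$
\limsup_{n\to\infty}\ \mathbb P\Big(\Delta_n>-\frac\alpha3A_n+vx\ \text{ for some }\lambda\ge0\text{ and some minimizer}\Big)\le Ce^{-x/C}.
$$

*(iii) Let $s>s_c$, and take the dense drift of level $s$ with $M$ large enough. There is $\ell>0$ such that, for $\lambda_n=\ell\,n^{-1+1/D}$, each limit point satisfies $\mathbb E\,\Delta>0$.*

Part (ii) covers every way of tuning $\lambda$, including tuning on the test data.

*Proof.* Put $\kappa=s/(1+s)$. A direct computation gives
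$$
1-\alpha=2\kappa\,\frac{D-1}{D-2}.\tag{6}
$$
For a linear functional $z$, and for $b>0$, $\ell\in[0,\infty]$ and $N\in(0,\infty]$, define
$$
\Phi(z,b;\ell,N)=\max\big\{2z(h_\theta)-b\|h_\theta\|^2-\ell|w|^2:\ \theta\in\Theta,\ \|h_\theta\|^2\le N\big\}.
$$
This function is convex in $z$. It is continuous and nonincreasing in $\ell$, and it vanishes at $\ell=\infty$. By Proposition 2(a), $0\le\Phi\le K^2\|z\|_*^2/b$.

The idea is to add a small multiple of the test gain to the training criterion, and to show that its expected maximum decreases.

*Step 1: constants.* Let $s<s_c$ and fix $\beta\in(1-\alpha,1)$. For $\varepsilon>0$, set
$$
b=1+\beta\varepsilon,\qquad\rho^2=\frac{1+(1+\varepsilon)^2s}{1+s},\qquad c=\frac b\rho,\qquad\chi=\frac{\rho^2}b .
$$
As $\varepsilon\to0$ we have $\log c\sim(\beta-\kappa)\varepsilon$ and $\log(1/\chi)\sim(\beta-2\kappa)\varepsilon$. By (6), the condition $\beta>1-\alpha$ means exactly that $\frac2D(\beta-\kappa)<\beta-2\kappa$. It also implies $\beta>\kappa$. We can therefore fix $\varepsilon$, depending only on $s,D,\beta$, such that
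$$
1<c^{2/D}<1/\chi .
$$

*Step 2: rescaling.* Let $\theta$ attain $\Phi(\rho y,b;\ell,N)$. The maximum is nonnegative, so $\|h_\theta\|_*\le C\|y\|_*$. Take $\eta$ small, with $c^{2/D}+\eta\le1/\chi$, and let $\delta_0$ be given by Proposition 2.

If $0<\|h_\theta\|\le\delta_0\sqrt n$, let $\tilde\theta$ be the point given by Proposition 2(b). Then $\|h_{\tilde\theta}\|^2\le4c^2N$. The identity
$$
2y(ch)-\|ch\|^2=\chi^{-1}\big(2\rho\,y(h)-b\|h\|^2\big)
$$
gives
$$
2y(h_{\tilde\theta})-\|h_{\tilde\theta}\|^2-\ell|\tilde w|^2\ \ge\ \chi^{-1}\Phi(\rho y,b;\ell,N)-C\eta\|y\|_*^2 .
$$
If $h_\theta=0$, the maximum is zero. The remaining case requires $C\|y\|_*>\delta_0\sqrt n$, and contributes $o(1)$ to the expectation. Letting $n\to\infty$ and then $\eta\to0$, we obtain
$$
\mathbb E\,\Phi(\rho y,b;\ell,N)\le\chi\,\mathbb E\,\Phi(y,1;\ell,4c^2N)+o(1),
$$
uniformly in $\ell$ and $N$.

*Step 3: Gaussian comparison.* For every $g$,
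$$
\operatorname{Var}\big(\rho\,y(g)\big)-\operatorname{Var}\big((y+\varepsilon\mu)(g)\big)=\frac{(1+\varepsilon)^2-1}{1+s}\,\big(s\Gamma(g)-\operatorname{Var}\mu(g)\big)\ge0 .
$$
So $\rho y$ has the law of $y+\varepsilon\mu$ plus an independent centered Gaussian functional. Jensen's inequality and Step 2 give, uniformly in $\ell$ and $N$,
$$
\mathbb E\,\Phi(y+\varepsilon\mu,b;\ell,N)\le\chi\,\mathbb E\,\Phi(y,1;\ell,4c^2N)+o(1).\tag{7}
$$

Now let $\theta$ minimize (2), with $\|h_\theta\|^2\le N$, and put $\ell=n\lambda$. Use $\theta$ as a competitor in the first maximum below, and apply the last assertion of Lemma 1 to the second. This gives
$$
\varepsilon\big(2\mu(h_\theta)-\beta\|h_\theta\|^2\big)\le\Phi(y+\varepsilon\mu,b;\ell,N)-\Phi(y,1;\ell,4c^2N)+o_P(1),\tag{8}
$$
with an error uniform in $\ell$ and $N$.

*Step 4: proof of (i).* Take $N=\infty$. The difference of maxima in (8) is dominated by $C(\|y\|_*^2+\|\mu\|_*^2)$, so it is uniformly integrable. By (7), its mean has a nonpositive upper limit. With (5), each limit point satisfies $\mathbb E[\Delta+(1-\beta)A]\le0$. Let $\beta$ decrease to $1-\alpha$.

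*Step 5: proof of (ii).* Take $\beta=1-2\alpha/3$ and $\delta=\varepsilon\alpha/30$. Suppose that the event in (ii) occurs at a minimizer $\theta$. Let $N$ be the smallest of the numbers $2^kvx$, $k\ge0$, with $\|h_\theta\|^2\le N$. By (5),
$$
2\mu(h_\theta)-\beta\|h_\theta\|^2\ \ge\ vx+\frac\alpha3\|h_\theta\|^2-o_P(1)\ \ge\ \frac{\alpha N}6-o_P(1).
$$
Write $\Phi_1(\ell)$ and $\Phi_0(\ell)$ for the first and second maxima in (8). Outside a single event of vanishing probability, we get
$$
\sup_\ell\big(\Phi_1(\ell)-\Phi_0(\ell)\big)\ge4\delta N.\tag{9}
$$

We bound the probability of (9) for a fixed $N$. The function $m(\ell)=\mathbb E\,\Phi_0(\ell)$ is continuous and nonincreasing, with $m(\infty)=0$. Choose $\infty=\ell_0>\dots>\ell_J=0$ such that $m(\ell_j)=j\delta N$ for $j<J$ and $m(0)\le J\delta N$. For $\ell_{j+1}\le\ell\le\ell_j$, monotonicity gives
$$
\Phi_1(\ell)-\Phi_0(\ell)\le\Phi_1(\ell_{j+1})-\Phi_0(\ell_j).
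$$
Once the error in (7) is below $\delta vx$, the mean of the right side is at most
$$
\chi(j+1)\delta N-j\delta N+\delta N\ \le\ 2\delta N-(1-\chi)j\delta N .
$$

Each of its two terms is the supremum of a Gaussian process with variances at most $CvN$, where $C$ now depends only on $s$ and $D$. Such a supremum deviates from its mean by more than $u$, in either given direction, with probability at most $\exp(-u^2/(2CvN))$ [8]. After enlarging $C$,
$$
\mathbb P\big(\Phi_1(\ell_{j+1})-\Phi_0(\ell_j)\ge4\delta N\big)\le2\exp\Big(-\frac{(1+j)^2N}{Cv}\Big).
$$
Summing over $j\ge0$ and over $N=2^kvx$ proves (ii). The number $J$ depends on the network, but it does not appear in the bound.

*Step 6: proof of (iii).* By the proof of Proposition 1, the leading terms $p_{a,w}$ are polynomials in $u$ of degree at most $D-1$. For large $M$, the dense drift satisfies $\operatorname{Var}\mu=s\Gamma$ on this finite-dimensional space.

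Put $w=n^{-1/(2D)}\omega$. Then $n\lambda_n|w|^2=\ell|\omega|^2$. By (3), $h_\theta=p_{a,\omega}+o(1)$ uniformly for bounded $\omega$. Define
$$
\Psi(z,b;\ell)=\max_{a,\omega}\big\{2z(p_{a,\omega})-b\|p_{a,\omega}\|^2-\ell|\omega|^2\big\},\qquad \bar m(\ell)=\mathbb E\,\Psi(y,1;\ell),
$$
where $\omega$ is unconstrained. Both the minimizers of (2) and the maximizers defining $\Psi(y,1;\ell)$ satisfy $\ell|\omega|^2=O_P(1)$. So by Lemma 1 the former attain $\Psi(y,1;\ell)$ up to $o_P(1)$. Using them as competitors in $\Psi(y-\varepsilon\mu,1-\varepsilon;\ell)$, we obtain
$$
\varepsilon\Delta_n\ge\Psi(y,1;\ell)-\Psi(y-\varepsilon\mu,1-\varepsilon;\ell)-o_P(1).
$$

Now set $b=1-\varepsilon$ and $\rho^2=(1+(1-\varepsilon)^2s)/(1+s)$. On the polynomials concerned, $y-\varepsilon\mu$ has the law of $\rho y$. The substitution $\omega\mapsto(\rho/b)^{1/D}\omega$ gives
$$
\Psi(\rho y,b;\ell)=\frac{\rho^2}b\,\Psi(y,1;\nu\ell),\qquad\nu=b^{1-2/D}\rho^{2/D-2}.
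$$
Here $\log\nu\sim\varepsilon\big(\kappa(2-2/D)-(1-2/D)\big)$, which is positive because $s>s_c$. Fix $\varepsilon$ with $\nu>1$. By uniform integrability, each limit point satisfies
$$
\varepsilon\,\mathbb E\,\Delta\ge\bar m(\ell)-\frac{\rho^2}b\,\bar m(\nu\ell).\tag{10}
$$

We claim that $\bar m$ is positive and decays faster than any power of $\ell$. For positivity, start from a nonzero leading term. Move a row of $W$ that gives a nonzero component to the first position, and set the other rows to zero. The resulting leading term $p$ has $\Gamma(p)=\mathbb E[\sigma_1^2\,p^{(1)}(U_0^0)^2]>0$. Thus $y(p)$ is unbounded, and $\bar m(\ell)>0$ for every $\ell$.

For the decay, suppose $\Psi(y,1;\ell)>0$. Then some $\omega\ne0$ satisfies
$$
\ell|\omega|^2\le C\min\big(\|y\|_*|\omega|^D,\ \|y\|_*^2\big)\le C\|y\|_*^{2-2/D}|\omega|^2 .
$$
Hence $\|y\|_*^{2-2/D}\ge\ell/C$. Since $\Psi\le C\|y\|_*^2$ and $\|y\|_*$ has all moments, the claim follows.

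If the right side of (10) were nonpositive for every $\ell$, we would have $\bar m(\nu^k)\ge(b/\rho^2)^k\bar m(1)$ for all $k$. This polynomial lower bound contradicts the claim, which proves (iii). $\square$

Without weight decay, Step 2 needs no control of $|\tilde w|$, and any $\beta\in(2\kappa,1)$ will do. For the plain empirical risk minimizer considered in [1], part (i) therefore holds with $s_c$ replaced by $1$.

### An explicit example

Take $H=1$, independent noise uniform on $[-1,1]$ with variance $\sigma^2$, the last $L$ clipped returns as input, and the dense drift with $M$ large. Let
$$
f_\theta(u)=\sum_{i=1}^LW_i\,(Eu_i)^{D-1},\qquad E\in\mathbb R .
$$
The leading terms fill a Euclidean space of dimension $L$. Producing an element $p$ of this space costs a constant times $\|p\|^{2/D}$. Identify $y$ with a vector of the space. The limiting forecast is then $ky$ for a scalar $k$.

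As $\ell$ varies, $k$ takes the value $0$ and the values in $[\frac{D-2}{D-1},1)$, and no others. As $L\to\infty$, the law of large numbers gives
$$
\Delta/L\ \longrightarrow\ \sigma^2k\big(2s-(1+s)k\big).
$$
This is positive for an available $k$ exactly when $s>s_c$. Above the threshold the gain thus grows linearly with $L$, while $v=\sigma^2$. So part (ii) is also sharp.

Ridge regression on the same features can take $k=s/(1+s)$. Its mean gain is $\sigma^2Ls^2/(1+s)$ for every $s>0$. Below the threshold the signal is therefore learnable, and the network represents it. The failure comes from the criterion (2).

### Networks of any width

When the rescaling is exact, no limit is needed, and the network may be large enough to interpolate. In the next statement the error is measured on fresh continuations of the observed windows.

**Corollary 1.** *Fix windows $u_1,\dots,u_n$, and let $Y_i=\mu_i+Z_i$. Suppose that $Z$ and $\mu$ are independent centered Gaussian vectors, with $\operatorname{Cov}Z=\Sigma$ and $\operatorname{Cov}\mu\preceq s\Sigma$. Take any continuous network whose parameters are all unconstrained and decayed, and which ends with a bias-free ReLU perceptron with $D\ge3$ matrices. Train it with squared loss and $\lambda>0$, and put*
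$$
\Delta=\sum_i\big(|\mu_i|^2-|f_\theta(u_i)-\mu_i|^2\big),\qquad A=\sum_i|f_\theta(u_i)|^2 .
$$
*If $s<1-2/D$, the inequalities (i) and (ii) hold for every $n$ and every width, with $v=\|\Sigma\|_{\rm op}$.*

*Proof.* Take $h_\theta=(f_\theta(u_i))_i\in\mathbb R^{nH}$ and $y=Y$, with both norms Euclidean. Multiplying each of the last $D$ matrices by $c^{1/D}$ multiplies $h_\theta$ by $c$, and the penalty by at most $c^{2/D}$. Steps 1 to 5 apply with suprema in place of maxima and with no error terms. $\square$

## 4 Arbitrary training procedures

Gradient methods need not find a global minimizer. We call a *training procedure* any measurable rule that uses the observed returns and an independent random seed to produce $\lambda\ge0$ and a pair $(B,\theta)$ such that:

- the pair is admissible for $\lambda$;
- the derivative of (2) in $\theta_i$ vanishes whenever $|\theta_i|<R$.

This allows restarts, cross-validation followed by refitting, and any optimizer run to a stationary point. Admissibility only asks that the result be no worse in (2) than the collapsed network.

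**Theorem 2.** *Let the $\xi_t$ be independent standard normal variables with their natural filtration. Let $\varphi$ be Lipschitz, with no covariates, and take the dense drift of level $s<s_c$. For every training procedure, each limit point satisfies*
$$
\mathbb E\,\Delta\le-\alpha\,\mathbb E\,A+\epsilon_M,
$$
*where $\epsilon_M$ does not depend on the procedure and tends to $0$ as $M\to\infty$.*

*Proof.* Write $h=h_\theta$.

*The network cannot shrink.* By (5), $\|g_\theta\|=O_P(n^{-1/2})$. If $h\ne0$, Proposition 2(c) therefore applies for any fixed $\eta$, with probability tending to one. Differentiate (4) in the direction $\dot\theta$, and put $\dot h=\partial_{\dot\theta}h_\theta$. Stationarity and admissibility give
$$
2y_n(\dot h)-2Q_n(h,\dot h)\le\Big(\frac2D+\eta\Big)n\lambda|w|^2\le\Big(\frac2D+\eta\Big)\big(2y_n(h)-Q_n(h,h)\big).
$$
Since $\|\dot h-h\|_*\le\eta\|h\|$ and $\eta$ is arbitrary,
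$$
y(h)\le\frac{D-1}{D-2}\,\|h\|^2+o_P(1).\tag{11}
$$
This also holds when $h=0$.

*The posterior law of the drift.* Each $e_{j,t}$ is a bounded Lipschitz function of finitely many past values of $\xi$. Put $\tilde r_t=r_t$ for $t>1-L$ and $\tilde r_t=\xi_t$ otherwise. The procedure depends only on $(\tilde r_t)_{t\le n+H}$ and its seed. Let $\tilde e_{j,t}$ be $e_{j,t}$ computed from $\tilde r$ in place of $\xi$.

Given $\gamma$ and the past of $\tilde r$, the past of $\xi$ is determined. The next return is then normal, with variance one and mean $\sqrt{s/n}\sum_j\gamma_je_{j,t}$. Replacing $e$ by $\tilde e$ changes this mean by at most $C|\gamma|^2/n$. The Kullback–Leibler divergence between the two resulting laws of $(\gamma,\tilde r)$ is $O(1/n)$, so their total variation distance tends to zero.

Under the modified law, $\gamma$ given $\tilde r$ is exactly normal, with covariance $I_n^{-1}$ and mean $\sqrt s\,I_n^{-1}\zeta_n$, where
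$$
I_n=I+\frac sn\sum_t\tilde e_t\tilde e_t^\top,\qquad\zeta_n=\frac1{\sqrt n}\sum_tr_t\tilde e_t .
$$
Under the true law, the argument of Appendix A.1 gives
$$
I_n=(1+s)I+o_P(1),\qquad\zeta_n=n^{-1/2}\sum_t\xi_te_t+\sqrt s\,\gamma+o_P(1).
$$
Consequently
$$
\sqrt s\,\gamma=\kappa\zeta_n+\sqrt\kappa\,\omega_n+o_P(1),
$$
where $\omega_n$ is standard normal and independent of the data and the seed, up to a vanishing error in total variation.

*The gain.* Let $k_j(g)=\mathbb E[e_{j,1}\pi_1(g)]$, so that $\mu(g)=\sqrt s\,\gamma\cdot k(g)$. By Appendix A.1,
$$
y(h)=\zeta_n\cdot k(h)+T_n(h)+o_P(1),\qquad T_n(g)=\frac1{\sqrt n}\sum_{t=1}^n\xi_t\Big(\pi_t(g)-\sum_{j\le M}k_j(g)e_{j,t}\Big).
$$
The map $g\mapsto\pi_1(g)$ is Hilbert–Schmidt, and the $e_{j,1}$ span the closure of its range. Thus $\mathbb E\|T_n\|_*^2$, which does not depend on $n$, tends to $0$ as $M\to\infty$. Combining (5), (6) and (11),
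$$
\Delta_n\le-\alpha A_n+2\sqrt\kappa\,\omega_n\cdot k(h)+C\|T_n\|_*\|y\|_*+o_P(1).\tag{12}
$$
Pass to a subsequence along which all terms converge jointly. The limit of the second term on the right has mean zero, because $k(h)$ depends only on the data and the seed. Since $\mathbb E\|y\|_*^2$ is bounded uniformly in $M$, the third term has mean at most some $\epsilon_M\to0$. $\square$

We can now remove the affine term from (2). The result says that a trained Transformer either reduces to a linear model or loses on average to the flat forecast.

**Corollary 2.** *In the setting of Theorem 2, train $f_\theta$ alone, and take the flat forecast as the benchmark in the definitions of admissibility, $\Delta_n$ and $A_n$. Fix $\eta_0>0$, and let $\mathcal E_n$ be the event $\|\Pi f_\theta\|\ge\eta_0\|f_\theta\|$. Then the conclusion of Theorem 2 holds for the limit points of $(\Delta_n\mathbf 1_{\mathcal E_n},A_n\mathbf 1_{\mathcal E_n})$.*

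*Proof.* Proposition 2(a) and Lemma 1 hold, with the same proofs, for $f_\theta$ in place of $g_\theta$ and $\{0\}$ in place of $\mathcal B$. On the subanalytic set $\{\|\Pi f_\theta\|\ge\eta_0\|f_\theta\|\}$ we have $\|f_\theta\|\le C|w|^D$. Hence $k\ge Dj$ along every arc in this set, and Proposition 2(c) holds there for $f_\theta$. This proves (11) and (12) on $\mathcal E_n$. That event depends only on the data and the seed, so the same conclusion follows. $\square$

## 5 Conclusion

For networks trained with squared loss and weight decay, the transition asked for in [1] occurs at $s_c=1-2/D$. For a standard Transformer, constant volatility and a drift spread over $M$ directions, this is a predictable fraction $M/(3n)$ of the variance. The two failures described in [1], collapse and spurious fluctuations, are the only outcomes on average on the whole interval $s<s_c$. They do not require the conditional mean to be trivial.

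Adding blocks or heads does not move the threshold. What is missing is the ability to shrink, and ridge regression on fixed features has it at every signal level.

The results have limits. Theorems 1 and 2 fix the network and let the sample grow, and they give no rate of convergence. Corollary 1 has no restriction on size, but measures the error at the observed windows. The drift coefficients are Gaussian. Finally, an optimizer stopped before stationarity need not satisfy (11), so early stopping falls outside these lower bounds.

## Appendix

### A.1 The Gaussian limit

For $g,g'\in\mathcal S$, set
$$
\bar Q_n(g,g')=\frac1n\sum_{t=1}^ng(U_t)\cdot g'(U_t),\qquad \bar y_n(g)=\frac1{\sqrt n}\sum_{t=1}^nY_t\cdot g(U_t).
$$
Note that $Y_t\cdot g(U_t)=\sum_{k\le i}r_{t+k}\,g^{(i)}(U_t)$.

The evaluation functionals $g\mapsto g^{(i)}(u)$ are bounded, and they depend continuously on $u$ in the dual norm. The law of $U_t-U_t^0$ does not depend on $t$, and this difference tends to $0$ almost surely. We may therefore replace $U_t$ by $U^0_t$, at a cost $o_P(1)$ in norm. For $\bar Q_n$ and the drift part of $\bar y_n$, this follows from dominated convergence in $L^1$. For the noise part, the error for each $(k,i)$ is a normalized sum of martingale differences, whose second moment tends to $0$ by dominated convergence.

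The ergodic theorem in a Hilbert space now gives $\bar Q_n\to\langle\cdot,\cdot\rangle$ in Hilbert–Schmidt norm. After reindexing, it also gives
$$
\bar y_n=Z_n+\mu+o_P(1),\qquad Z_n=\frac1{\sqrt n}\sum_{t=1}^n\xi_t\pi_t .
$$

By the central limit theorem for stationary ergodic square-integrable martingale differences [3], $Z_n(g)$ converges in law to $\mathcal N(0,\Gamma(g))$ for every $g$. For an orthonormal basis $(g_i)$ of $\mathcal S$,
$$
\mathbb E\sum_{i>I}Z_n(g_i)^2=\sum_{i>I}\Gamma(g_i).
$$
This is the tail of a series with finite sum $\mathbb E[\xi_1^2\|\pi_1\|_*^2]$. Hence $Z_n\to Z$ in law in the dual space.

Since $Z_n$ is independent of $\gamma$, we can enlarge the probability space and choose for each $n$ a copy of $Z$, independent of $\gamma$, with $\|Z_n-Z\|_*\to0$ in probability.

### A.2 Proof of Lemma 1

With probability tending to one, $\bar Q_n$ is nondegenerate on $\mathcal B$. Let $P_n$ be the $\bar Q_n$-orthogonal projection onto $\mathcal B$. By A.1, $P_n\to I-\Pi$ in operator norm, in probability, and $\sqrt n\hat F^0=O_P(1)$.

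Minimizing (2) over $B$ gives $\hat F=\hat F^0+(I-P_n)g_\theta$. This yields (4), with
$$
y_n(g)=\bar y_n(g-P_ng),\qquad Q_n(g,g')=\bar Q_n(g-P_ng,\ g'-P_ng').
$$
The convergence of $y_n$ and $Q_n$ on $\Pi\mathcal S$ follows.

By Proposition 2(a), with probability tending to one, $Q_n(h_\theta,h_\theta)\ge\|h_\theta\|_*^2/(2K^2)$ for all $\theta$. If (4) is nonnegative, we get $\|h_\theta\|_*\le4K^2\|y_n\|_*$. This is the first bound in (5).

Similarly, $\|h_\theta\|_*\le2K^2\|y\|_*$ wherever $2y(h_\theta)-\|h_\theta\|^2-n\lambda|w|^2$ is nonnegative. On the union of these two sets, this expression differs from $n$ times (4) by $o_P(1)$, uniformly in $\theta$ and $\lambda$. Both maxima are nonnegative, so the assertion on minimizers follows.

It remains to compute the risk. The martingale part of $Y_0$ is orthogonal to every bounded function of $U_0$, given $\gamma$. By dominated convergence, uniformly over bounded sets of $g\in\mathcal S$,
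$$
n\,\mathcal R(n^{-1/2}g)=\|g\|^2-2\mu(g)+o_P(1).
$$
Apply this to $\sqrt n\hat F^0$ and to $\sqrt n\hat F=\sqrt n\hat F^0+h_\theta+o_P(1)$. Since $h_\theta$ is orthogonal to $\mathcal B$, we obtain the formulas for $\Delta_n$ and $A_n$ in (5). $\square$
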